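# A Short Proof for the $L_0$-Robust Sparse Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the guarantee of Bafna, Murtagh and Vyas for recovering the largest Fourier coefficients of a signal after a bounded number of its entries have been changed arbitrarily. The proof needs no restricted isometry property and no convergence theorem from compressed sensing, and it tolerates more corruptions than the earlier analyses. The guarantee is false exactly as printed, chiefly because no algorithm can order two nearly equal coefficients. We prove it in corrected form, with the original error rates, and show that each correction is necessary.

## 1 Introduction

Images and sounds often have most of their energy in a few Fourier coefficients. An adversary who changes a few entries of such a signal by large amounts can ruin all of these coefficients at once. Bafna, Murtagh and Vyas [BMV18] proposed repairing the damage by Iterative Hard Thresholding (IHT), and used this to defend image classifiers against $L_0$ attacks. Their main theorem says that if $t$ of the $n$ entries are corrupted, then each of the top $k$ coefficients is recovered to within $O(\sqrt{t/n})$ times the norm of the remaining coefficients.

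Their proof, and the later one of Dhaliwal and Hambrook [DH19], goes through compressed sensing. It stacks the signal and the noise into one vector, establishes a structured restricted isometry property (RIP) for an $n\times 2n$ matrix, and then imports a general convergence theorem for IHT. In this work we analyze the two update rules directly. This has three benefits:

- **A complete proof in under a page.** Hard thresholding returns a nearest sparse vector. Squaring the inequality that expresses this gives a one-line recurrence for the error. We need nothing beyond the Cauchy–Schwarz and triangle inequalities.
- **A larger noise budget.** If the entries of the transform have modulus at most $\alpha$, we need $\alpha^2kt<1/16$. The corresponding condition in [DH19] is $\alpha^2kt<1/27$.
- **A correct treatment of ties.** Both earlier proofs end by assuming that nearby vectors have nearby top-$k$ parts. This fails when the $k$th and $(k+1)$st largest coefficients are almost equal, and so does the printed theorem. We give the extra error in that case and a matching lower bound.

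Section 2 states the theorem and compares it with earlier work. Section 3 contains the entire proof. Section 4, which the proof does not use, shows that our changes to the statement are forced.

**Notation.** For $v\in\mathbb C^n$ and $S\subseteq[n]$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. As in [BMV18], the head $v_{h(k)}$ is $v_S$ for a set $S$ of $k$ coordinates of largest modulus, with ties broken arbitrarily. The tail is $v_{t(k)}=v-v_{h(k)}$. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $(k,\epsilon)$-sparse if $\|v_{t(k)}\|\le\epsilon\|v\|$. Norms without a subscript are Euclidean, so $v_{h(k)}$ is a nearest $k$-sparse vector to $v$. We write $\hat v=Fv$ and $\langle u,v\rangle=\sum_j u_j\overline{v_j}$, and $\mathbf 1_j$ is the $j$th standard basis vector.

## 2 Overview

### 2.1 $L_0$-Robust Sparse Fourier Transform

**Problem Setup:** Fix a unitary matrix $F\in\mathbb C^{n\times n}$ whose entries have modulus $O(1/\sqrt n)$. The Fourier, cosine, sine and Hadamard transforms are examples.

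**Problem 2.1 (Main Problem).** We observe $y=x+e$, where $e$ is $t$-sparse and otherwise arbitrary. Estimate $\hat x_{h(k)}$, with an error controlled by $\|\hat x_{t(k)}\|$.

Theorem 2.2 of [BMV18] asserts that after $T=O(\log(\|x\|+\|e\|))$ iterations, the output $w$ of Algorithm 1 below satisfies

$$
\|w-\hat x_{h(k)}\|_\infty=O\big(\sqrt{t/n}\,\|\hat x_{t(k)}\|\big),\qquad
\|w-\hat x_{h(k)}\|=O\big(\sqrt{kt/n}\,\|\hat x_{t(k)}\|\big). \tag{$*$}
$$

**Related Work:** The proof in [BMV18] verifies an RIP for $[F^{-1}\ \ I]$ and applies the model-based IHT theorem of [BCDH10]. Dhaliwal and Hambrook [DH19] noted that this proof uses the hypothesis $t=O(n/k)$, which the statement omits. They obtained explicit constants by the same route, using a variant of [FR13, Theorem 6.18]. They also gave a direct argument that squares the nearest-point inequality for the signal update alone. That bound retains a term proportional to $\|e\|$, so it does not control corruptions of arbitrary size.

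Algorithm 1 is also a special case of the SPIN algorithm of Hegde and Baraniuk [HB12], whose analysis is the closest to ours in its ingredients. They use the nearest-point property of both updates and the near-orthogonality of the two kinds of error. They work with general measurements and track the squared residual, which requires estimating several cross terms. Their conclusion is an $L_2$ bound on that residual.

**Our Techniques:** We track the error in the signal and the error in the noise separately, and treat them symmetrically. Each is at most twice the norm of the tail plus a fraction of the previous value of the other.

The individual tools are standard. Lemma 3.1 is the calculation behind the discrete uncertainty principle [DS89, EB02], and a version of it appears in [BMV18]. Squaring the nearest-point inequality is a usual step in analyses of IHT [Fou11, FR13]. The final comparison of two top-$k$ sets is familiar from work on frequent items [CCF02]. What we add is the observation that these steps alone prove the theorem, together with the correction for near ties, which to our knowledge is new.

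> **Algorithm 1: Iterative Hard Thresholding, as in [BMV18].**
>
> **Input:** $y$, $F$, and positive integers $k,t,T$.
>
> 1. Set $\hat x^{[1]}=e^{[1]}=0$.
> 2. For $i=1,\dots,T$, set
> $$\hat x^{[i+1]}=\big(F(y-e^{[i]})\big)_{h(k)},\qquad e^{[i+1]}=\big(y-F^{-1}\hat x^{[i]}\big)_{h(t)}.$$
> 3. Return $w=\hat x^{[T+1]}$.

**Theorem 2.2 (Main Theorem).** *Let $F\in\mathbb C^{n\times n}$ be unitary with all $|F_{ij}|\le C/\sqrt n$, and suppose that $\rho:=4C\sqrt{kt/n}<1$. Let $x,e\in\mathbb C^n$ with $e$ $t$-sparse, and let $w$ be the output of Algorithm 1 on $y=x+e$. Put*

$$
R=\frac{2\|\hat x_{t(k)}\|}{1-\rho}+\rho^{T-1}(\|x\|+\|e\|),\qquad \delta=C\sqrt{2t/n}\;R .
$$

*Let $a_1\ge\dots\ge a_n$ be the moduli of the entries of $\hat x$. Set $\theta=0$ if $a_k-a_{k+1}>2\delta$, and $\theta=a_{k+1}$ otherwise (a "near tie"). Then:*

1. $\|w-\hat x_{h(k)}\|_\infty\le 2\delta+\theta$.
2. $\|w-\hat x_{h(k)}\|\le\sqrt{2k}\,(2\delta+\theta)$.
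3. *With or without a near tie, $w=z_{h(k)}$ for a vector $z$ with $\|z-\hat x\|_\infty\le\delta$. In particular, the set $S$ of $k$ coordinates selected by the algorithm satisfies*
$$\|w-\hat x_S\|_\infty\le\delta,\qquad \|w-\hat x_S\|\le\sqrt k\,\delta,\qquad \max_{l\notin S}|\hat x_l|\le\min_{j\in S}|\hat x_j|+2\delta .$$

### 2.2 Comparison with the printed statement

Let $C$ be constant and let $\rho$ be bounded away from $1$. For any precision $\eta>0$, taking

$$T\ge 1+\frac{\log\big((\|x\|+\|e\|)/\eta\big)}{\log(1/\rho)}\qquad\text{gives}\qquad \delta=O\big(\sqrt{t/n}\,(\|\hat x_{t(k)}\|+\eta)\big).$$

Choosing $\eta=\|\hat x_{t(k)}\|$ gives the rates in $(*)$. For a $(k,\epsilon)$-sparse $\hat x$, choosing $\eta=\epsilon\|\hat x\|$ gives the rates $O(\sqrt{t/n}\,\epsilon\|\hat x\|)$ and $O(\sqrt{kt/n}\,\epsilon\|\hat x\|)$ also stated in [BMV18]. If the tail is zero, the error tends to zero geometrically.

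Our statement therefore differs from the printed one in three ways. Two of them are already present in the original proof, which assumes $t=O(n/k)$ and treats the geometrically decaying term as zero.

The third is the term $\theta$. Parts 1 and 2 are exactly $(*)$ whenever $\theta=O(\delta)$, that is, unless $a_k$ and $a_{k+1}$ are both nearly tied and far above the error level. In that remaining case no algorithm can guarantee $(*)$, as Section 4.1 shows. Part 3 still gives both rates there, relative to a set of $k$ coefficients that are the largest up to $2\delta$.

## 3 Proof of Main Result

We measure everything in the Fourier domain. Write

$$u_i=\hat x^{[i]}-\hat x_{h(k)},\qquad v_i=F(e^{[i]}-e),\qquad \beta=\hat x_{t(k)}$$

for the signal error, the noise error and the tail. The vectors $u_i$ are sparse and the vectors $v_j$ are flat, so the two are nearly orthogonal.

**Lemma 3.1 (Uncertainty Principle).** *For all $i,j$,*

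$$\|v_j\|_\infty\le C\sqrt{2t/n}\,\|v_j\|\qquad\text{and}\qquad 2|\langle u_i,v_j\rangle|\le\rho\,\|u_i\|\,\|v_j\|.$$

*Proof.* The vector $e^{[j]}-e$ is $2t$-sparse and has norm $\|v_j\|$. By Cauchy–Schwarz,
$$\|v_j\|_\infty\le (C/\sqrt n)\,\|e^{[j]}-e\|_1\le C\sqrt{2t/n}\,\|v_j\|.$$
The vector $u_i$ is $2k$-sparse, so $\|u_i\|_1\le\sqrt{2k}\,\|u_i\|$. Now use $|\langle u_i,v_j\rangle|\le\|u_i\|_1\|v_j\|_\infty$. ∎

**Lemma 3.2 (Contraction).** *For all $i$,*

$$\|u_{i+1}\|\le2\|\beta\|+\rho\|v_i\|\qquad\text{and}\qquad\|v_{i+1}\|\le2\|\beta\|+\rho\|u_i\|.$$

*Proof.* As a nearest $k$-sparse vector to $F(y-e^{[i]})$, the iterate $\hat x^{[i+1]}$ is at least as close to it as $\hat x_{h(k)}$ is. Likewise, $e^{[i+1]}$ is at least as close to $y-F^{-1}\hat x^{[i]}$ as $e$ is. Since $F$ is unitary and $Fy=\hat x_{h(k)}+\beta+Fe$, these two facts read

$$\|\beta-v_i-u_{i+1}\|\le\|\beta-v_i\|,\qquad \|\beta-u_i-v_{i+1}\|\le\|\beta-u_i\|.$$

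Square the first inequality, cancel $\|\beta-v_i\|^2$, and apply Cauchy–Schwarz and Lemma 3.1:

$$\|u_{i+1}\|^2\le2\operatorname{Re}\langle u_{i+1},\beta-v_i\rangle\le\|u_{i+1}\|\,\big(2\|\beta\|+\rho\|v_i\|\big).$$

This gives the first claim. The same line with $u$ and $v$ exchanged gives the second. ∎

*Proof of the main theorem.* Let $D_i=\max(\|u_i\|,\|v_i\|)$. Then $D_1\le\|x\|+\|e\|$, and $D_{i+1}\le2\|\beta\|+\rho D_i$ by Lemma 3.2. Summing the geometric series gives $D_T\le R$.

The output is $w=z_{h(k)}=z_S$, where $z=F(y-e^{[T]})=\hat x-v_T$. By Lemma 3.1, $\|z-\hat x\|_\infty\le\delta$. Hence for $j\in S$ and $l\notin S$,

$$|\hat x_l|\le|z_l|+\delta\le|z_j|+\delta\le|\hat x_j|+2\delta. \tag{1}$$

This proves part 3.

For part 1, write $\hat x_{h(k)}=\hat x_H$ with $|H|=k$. The entries of $w-\hat x_H$ have modulus at most $\delta$ on $S\cap H$ and vanish outside $S\cup H$, so we are done if $S=H$. Otherwise take any $l\in H\setminus S$ and any $j\in S\setminus H$. By (1),

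$$a_k\le|\hat x_l|\le|z_j|+\delta\le a_{k+1}+2\delta .$$

So there is a near tie and $\theta=a_{k+1}$. The errors $|\hat x_l|$ and $|z_j|$ in coordinates $l$ and $j$ are then at most $2\delta+\theta$, which proves part 1. Part 2 follows because $w-\hat x_H$ is $2k$-sparse. ∎

The argument also gives $\|w-\hat x_{h(k)}\|\le D_{T+1}\le R$, regardless of ties. It applies to any $k$-sparse and $t$-sparse starting vectors, such as random ones, with $D_1$ in place of $\|x\|+\|e\|$.

## 4 Necessity of the Corrections

### 4.1 Near ties

We first give a counterexample to $(*)$ with real data, constant $k$ and $t$, and uniquely defined heads.

Let $n\ge64$ be a power of two, let $s=1/\sqrt n$, and let $F$ be the normalized Sylvester–Hadamard matrix. Its second column is $s(1,-1,1,-1,\dots)$. Take $k=3$, $t=1$ and $M\ge2$, and define $y$ by $\hat y=(M,M,1,1,0,\dots,0)$. This $y$ arises from each of the signals $x^\pm=y\pm\mathbf 1_2$ by corrupting one entry. Their heads are

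$$
\begin{aligned}
\hat x^+_{h(3)}&=(M+s,\ M-s,\ 1+s,\ 0,\ 0,\dots,0),\\
\hat x^-_{h(3)}&=(M-s,\ M+s,\ 0,\ 1+s,\ 0,\dots,0).
\end{aligned}
$$

Whatever an algorithm returns on $y$, it is at $L_\infty$ distance more than $1/2$ from one of these. But both tails have squared norm $(1-s)^2+(n-4)s^2\le2$, so both bounds in $(*)$ promise error $O(1/\sqrt n)$.

The two signals have the same norm $\sqrt{2M^2+3}$, so letting $T$ depend on the norms does not help. Both spectra are $(3,\epsilon)$-sparse with $\epsilon\|\hat x^\pm\|=\sqrt2$, and $\epsilon$ is arbitrarily small for large $M$.

The same obstruction occurs at every near tie, for every transform.

**Proposition 4.1.** *In the setting of Theorem 2.2, suppose that $\delta>0$ and $a_k-a_{k+1}\le2\delta$. Then there is a $t$-sparse vector $d$, real if $F$ and $x$ are real, such that $x'=x+d$ satisfies*

$$\|\hat x'_{t(k)}\|\le\|\hat x_{t(k)}\|+3CR\qquad\text{and}\qquad\|\hat x'_{h(k)}-\hat x_{h(k)}\|_\infty\ge\theta .$$

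*Proof.* Multiplying the rows of $F$ by unit scalars (signs, in the real case), we may assume that $\hat x$ is real and nonnegative. Write $\hat x_{h(k)}=\hat x_H$ with $|H|=k$, and choose $p\in H$ and $q\notin H$ with $\hat x_p=a_k$ and $\hat x_q=a_{k+1}$.

The vector $g=F^{-1}(\mathbf 1_q-\mathbf 1_p)$ has $\|g\|^2=2$, so $\|g_{h(t)}\|^2\ge2t/n$. Put

$$d=3\delta\,g_{h(t)}/\|g_{h(t)}\|^2 .$$

Then $\|d\|\le3\delta\sqrt{n/(2t)}=3CR$. The first claim follows from $\|\hat x'_{t(k)}\|\le\|\hat x'-\hat x_{h(k)}\|\le\|\hat x_{t(k)}\|+\|d\|$.

Next, $\hat d_q-\hat d_p=\langle d,g\rangle=3\delta$, so $\hat x'_q-\hat x'_p=3\delta-(a_k-a_{k+1})$ is a positive real number. There are two cases.

- If $\operatorname{Re}\hat x'_p\le0$, then entry $p$ of $\hat x'_{h(k)}$ has nonpositive real part. It therefore differs from $\hat x_p$ by at least $a_k$.
- If $\operatorname{Re}\hat x'_p>0$, then $|\hat x'_q|>|\hat x'_p|$, so $H$ is not a top-$k$ set of $\hat x'$. The head of $\hat x'$ then vanishes at some $l\in H$, where $\hat x_l\ge a_k$.

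Since $a_k\ge\theta$, the second claim holds in both cases. ∎

The observation $y=x+d=x'+0$ is consistent with both signals, so every algorithm has $L_\infty$ error at least $\theta/2$ for one of them. With the parameters of Section 2.2 and $\eta=\|\hat x_{t(k)}\|$, both tails have norm $O(\|\hat x_{t(k)}\|)$. In this sense the term $\theta$ in part 1 is optimal up to a factor of two.

### 4.2 The noise budget

The Dirac comb of [DS89] shows that a bound on $kt$ is needed. Let $n=m^2$, let $F$ be the unitary discrete Fourier transform, and let $x$ be the indicator vector of the multiples of $m$, so that $\hat x=x$. Take $k=t=m$ and $e=-x$. Then $y=0$, which is also the uncorrupted observation of the zero signal. Both signals have zero tail, so $(*)$ would require exact recovery of both. Here $\rho=4$, so the hypothesis $\rho<1$ can be relaxed by at most a constant factor.

### 4.3 The number of iterations

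Let $F$ and $s$ be as in the counterexample of Section 4.1, so that $F=F^{-1}$ and $F\mathbf 1_1=s(1,\dots,1)$. Take $k=t=1$ and $\hat x=e=\mathbf 1_1$. By induction,

$$\hat x^{[i]}=e^{[i]}=\big(1-(-s)^{i-1}\big)\mathbf 1_1 .$$

The tail is zero, yet the error after $T$ iterations is $s^T>0$. So the decaying term in $R$ cannot be dropped, and $T$ must depend on the desired precision.
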